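\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Sph}{\mathbb{S}^{n-1}}
\newcommand{\eps}{\varepsilon}

\title{Euclidean Contraction of Switched Systems using Nonlinear Lifts:\\
a Threshold between Dimensions Three and Four}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine in which dimensions the {\em one-sided Lipschitz} constants of a stable switched system can always be made negative by a change of coordinates. We consider finitely many $C^1$ modes on a compact invariant domain, incrementally exponentially stable under arbitrary switching. We accept as coordinates any continuous injection into a Hilbert space, called a {\em lift}. In dimension at most three, there is always a H\"older lift in which every mode contracts distances, with an arbitrarily small loss in the certified rate. For a fixed sampling period, a finite-dimensional lift suffices for contraction. In every dimension $n\geq4$, we give a network of $n$ rooms with affine modes which contracts the maximum norm, but such that, at all small sampling periods and in every lift, some mode increases some distance. The best H\"older exponent that can be guaranteed is $1/2$ in dimension two. No positive exponent can be guaranteed in dimension three.
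\end{abstract}

\section{Introduction}

Symbolic control methods compute with sets of states, and few sets are cheaper to handle than Euclidean balls. Le Co\"ent, De Vuyst, Chamoin and Fribourg \cite{LVCF} showed that balls can be used to synthesize guaranteed controllers for sampled switched systems $\dot x=f_\sigma(x)$. The center of a ball is moved by Euler's scheme. Its radius is updated by a formula which involves, for each mode $j$, a {\em one-sided Lipschitz} (OSL) constant $\lambda_j$:
\begin{equation}\label{eq:osl}
\langle f_j(y)-f_j(x),y-x\rangle\leq\lambda_j\|y-x\|^2 .
\end{equation}
If all the $\lambda_j$ are negative, the radius remains bounded along every switching sequence. If $\lambda_j$ is positive, it grows exponentially during mode $j$, whether or not the trajectories actually separate.

These constants depend on the coordinates. The DC-DC converter, which is the one example on which the method of \cite{LVCF} fails, has a mode with $\lambda_j>0$; yet a rescaling of its two variables makes both constants negative. This raises a question about the scope of the approach: {\em if the trajectories of a switched system converge exponentially to one another, are there coordinates in which all balls shrink?} Linear coordinates are not enough, even in the plane \cite{DM}. For the stability of the origin in linear switched systems, however, this obstruction disappears once polynomial coordinates are added \cite{MBC,PJ}. One might expect the same for the distance between two trajectories.

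In this paper, we answer the question when the new coordinates may be any continuous injection into a Hilbert space, which we call a {\em lift}. For systems with $C^1$ modes that are incrementally exponentially stable under arbitrary switching on a compact invariant domain, the answer depends on the dimension $n$ (see Theorems~\ref{th:pos} and~\ref{th:neg}):
\begin{center}
\begin{tabular}{|c|c|c|}
\hline
 & A contracting lift always exists & Best guaranteed H\"older exponent\\
\hline
$n=2$ & Yes & $1/2$\\
$n=3$ & Yes & None (it depends on the system)\\
$n\geq4$ & No & \\
\hline
\end{tabular}
\end{center}
For $n\leq3$, lifted balls certify the true rate of convergence up to an arbitrarily small loss. For $n\geq4$, the counterexample is a network of $n$ rooms with fans and heaters, whose modes are affine, cooperative, and contracting in the maximum norm.

The reason for the threshold is geometric. Stability provides, at each point, a norm which decreases along trajectories. At small scales, a lift can imitate any geometric mean of Euclidean norms, and on our network it can do essentially nothing more. By a theorem of Kalton, Koldobsky, Yaskin and Yaskina \cite{KKYY}, such means approximate every norm of $\R^3$, but not every norm of $\R^4$.

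{\bf Plan.}
Section~\ref{sec:rw} reviews related work. In Section~\ref{sec:pos}, we define lifts and construct them in dimension at most three. In Section~\ref{sec:neg}, we prove the negative results. Section~\ref{sec:appl} returns to control synthesis, and Section~\ref{sec:fr} concludes.

\section{Related work}\label{sec:rw}

The analysis of Euler's scheme under OSL conditions was developed in \cite{DF} and applied to symbolic control in \cite{LVCF}. The symbolic models of \cite{GPT} rely instead on a common incremental Lyapunov function. Converse theorems provide such functions \cite{Angeli}, and contraction theory works with Riemannian \cite{LS} or Finsler \cite{FS} metrics. None of these is required to be a Euclidean distance in some coordinates.

For a single vector field, stability can be turned into Euclidean decay by a change of coordinates; see \cite{GSW}, and \cite{YM} for the link between contraction and Koopman embeddings. For a switched system, the same coordinates must serve all the modes. The polynomial Lyapunov functions of \cite{MBC,PJ} do so, but only for the distance to a common equilibrium. The nonexistence of {\em quadratic} Lyapunov functions for consensus dynamics, which are close to our network, is proved in \cite{OT}.

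The closest result that we know of concerns iterated function systems. Banakh, Nowak and Strobin \cite[Theorem~4.1]{BNS} consider finitely many contractions whose attractor is a doubling metric space. They show that the compositions of some large length $k$ become Euclidean contractions in suitable coordinates. We ask for $k=1$, and even for contraction at every instant, as in \eqref{eq:osl}. Our counterexample shows that the compositions cannot be avoided in their theorem (Remark~\ref{rk:ifs}).

From convex geometry, we use the approximation theorem of \cite{KKYY}, and we borrow two ideas of Koldobsky. Proposition~\ref{prop:mu} is a dynamical counterpart of his theorem that a norm which generates a nonconstant continuous positive definite function embeds in $L_0$ \cite{K11}. Lemma~\ref{lem:rigid} is a Gaussian form of his second derivative test \cite{K98}. These works concern translation-invariant kernels, whereas our systems are nonlinear and our lifts have no symmetry. To our knowledge, the resulting threshold for switched systems is new.

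\section{Switched systems with OSL conditions in lifted coordinates}\label{sec:pos}

\subsection{Lifts}

Let us consider the system $\dot x(t)=f_{\sigma(t)}(x(t))$ in $\R^n$, where the switching rule $\sigma$ is piecewise constant with values in a finite set $U$ of modes. The solution issued from $x$ is denoted by $\phi_\sigma(t;x)$, or $\phi_j(t;x)$ if $\sigma\equiv j$. We work under the hypothesis:
\begin{quote}
$(H0)$\quad Every $f_j$ is of class $C^1$ on $\R^n$. The set $S\subset\R^n$ is nonempty, compact, equal to the closure of its interior, and forward invariant under every mode.
\end{quote}
After a cutoff away from $S$, we may suppose in this section that the $f_j$ have compact support. The {\em growth rate} $\Lambda$ is the infimum of the $\gamma\in\R$ for which there is a constant $C$ with
\begin{equation}\label{eq:rate}
\|\phi_\sigma(t;x)-\phi_\sigma(t;y)\|\leq Ce^{\gamma t}\|x-y\|
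\qquad\text{for all }x,y\in S,\ t\geq0\text{ and all }\sigma .
\end{equation}
The system is {\em incrementally exponentially stable} if $\Lambda<0$. Below, $c$ and $C$ are positive constants which may change from line to line, and $a\asymp b$ means $cb\leq a\leq Cb$.

\begin{definition}
A {\em lift} is a continuous injective map $\Psi$ from $S$ to a real Hilbert space. For $0<\beta\leq1$, it is {\em $\beta$-H\"older} if $\|\Psi(x)-\Psi(y)\|\leq C\|x-y\|^\beta$, and it is a {\em snowflake of exponent $\beta$} if $\|\Psi(x)-\Psi(y)\|\asymp\|x-y\|^\beta$. It {\em has OSL constant $\lambda$} if
\begin{equation}\label{eq:lift}
\|\Psi(\phi_j(t;x))-\Psi(\phi_j(t;y))\|\leq e^{\lambda t}\,\|\Psi(x)-\Psi(y)\|
\end{equation}
for all $j\in U$, $x,y\in S$ and $t\geq0$. It has OSL constant $\lambda$ {\em at period $\tau$} if this holds for $t=\tau$.
\end{definition}

When $\Psi$ is the identity, \eqref{eq:lift} is equivalent to \eqref{eq:osl} on $S$ with $\lambda_j=\lambda$. A snowflake of exponent $\beta$ with OSL constant $\lambda$ gives \eqref{eq:rate} with $\gamma=\lambda/\beta$. Thus $\lambda/\beta$ is the rate that it certifies in the original coordinates, and $\lambda/\beta\geq\Lambda$. Our first result is a converse.

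\begin{theorem}\label{th:pos}
Consider a switched system satisfying (H0), with $n\leq3$.
\begin{enumerate}
\item For every $\gamma>\Lambda$, there is a snowflake lift, of some exponent $\beta$, with OSL constant $\beta\gamma$. In particular, $\Lambda<0$ if and only if some snowflake lift has a negative OSL constant.
\item If $n\leq2$ and $\Lambda<0$, there is a snowflake lift of exponent $1/2$ with a negative OSL constant.
\end{enumerate}
\end{theorem}

We build lifts through their squared distances. Let us call $\psi(x,y)$ {\em Hilbertian} if it equals $\|\Psi(x)-\Psi(y)\|^2$ for some map $\Psi$ into a Hilbert space. Sums and positive multiples of Hilbertian functions are Hilbertian. We also use the following facts of Schoenberg \cite{Sch}. If $\psi$ is Hilbertian, then so is $\psi^s$ for $0<s\leq1$, and $e^{-T\psi}$ is a positive definite kernel for $T>0$. If $K$ is a real positive definite kernel with $K(x,x)=1$, then $1-K$ is Hilbertian.

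For a function $W$ of a point and a tangent vector, and a function $\psi$ of two points, we denote the derivatives along mode $j$ by
\[
\D_jW(x,v)=\nabla_xW\cdot f_j(x)+\nabla_vW\cdot Df_j(x)v,\qquad
\D_j\psi(x,y)=\nabla_x\psi\cdot f_j(x)+\nabla_y\psi\cdot f_j(y).
\]

\subsection{Mixtures of Euclidean norms}

By a Euclidean norm, we mean a function $v\mapsto\|Mv\|$ with $M$ an invertible matrix.

\begin{definition}
For $0<p\leq1$, a {\em $p$-mixture} is a finite sum $W(x,v)=\sum_iw_i(x)N_i(v)^p$, where the $N_i$ are Euclidean norms and the $w_i$ are smooth positive functions on $\R^n$ with $\sum_iw_i=1$. It {\em has rate $\gamma$} if $\D_jW\leq p\gamma W$ for all $j\in U$, $x\in S$ and $v\neq0$.
\end{definition}

\begin{proposition}\label{prop:mix}
Assume (H0), $n\leq3$ and $\gamma>\Lambda$. Then there is a $p$-mixture of rate $\gamma$ for some $p\in(0,1]$. If $n\leq2$, one can take $p=1$.
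\end{proposition}

\begin{proof}
{\em Step 1: a norm at each point.}
Fix $\Lambda<\gamma_0<\gamma_1<\gamma$. Since $S$ is the closure of its interior, \eqref{eq:rate} gives $\|D\phi_\sigma(t;x)\|\leq Ce^{\gamma_0t}$ on $S$. Choose $t_0>0$ with $Ce^{(\gamma_0-\gamma_1)t_0}\leq1/2$, and set
\[
F(x,v)=\sup_{\sigma,\ 0\leq t\leq t_0}e^{-\gamma_1t}\|D\phi_\sigma(t;x)v\| .
\]
By Gronwall's lemma, the maps $x\mapsto D\phi_\sigma(t;x)$ with $t\leq t_0+1$ are uniformly bounded and equicontinuous. Hence $F$ is continuous, and $F(x,\cdot)$ is a norm with $\|v\|\leq F(x,v)\leq C\|v\|$. For $x$ in a neighborhood $\Omega$ of $S$, the terms with $t_0\leq t\leq t_0+1$ are at most $\|v\|$, so they can be included in the supremum without changing it. It follows that
\begin{equation}\label{eq:F}
F(\phi_j(t;x),D\phi_j(t;x)v)\leq e^{\gamma_1t}F(x,v)\qquad(x\in\Omega,\ 0\leq t\leq1).
\end{equation}
Let $\ell$ be the identity if $n\leq2$ and the logarithm if $n=3$, and put $G=\ell\circ F$.

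{\em Step 2: smoothing.}
Let $\zeta$ be a random vector with a smooth density supported in the unit ball. Let $O$ be an independent random rotation, with a smooth density on $SO(n)$ supported in $\|O-I\|\leq h$. The function $R_hG(x,v)=\E\,G(x+h\zeta,Ov)$ is smooth for $v\neq0$. Indeed, derivatives in $x$ and along the sphere $\Sph$ fall on the densities, and the radial derivative is given by homogeneity. We claim that, as $h\to0$, uniformly on $S\times\Sph$,
\begin{equation}\label{eq:smooth}
\D_jR_hG\leq\gamma_1R_hG+o(1)\quad(n\leq2),\qquad\quad \D_jR_hG\leq\gamma_1+o(1)\quad(n=3).
\end{equation}
We use Friedrichs' commutator argument. Put $x_t=\phi_j(t;x)$, $v_t=D\phi_j(t;x)v$ and $X=x+h\zeta$, and let $\rho$ be the density of $X$. By \eqref{eq:F}, it suffices to compare, to first order in $t$,
\[
R_hG(x_t,v_t)=\E\,G(x_t+h\zeta,Ov_t)\qquad\text{with}\qquad \E\,G(\phi_j(t;X),D\phi_j(t;X)Ov).
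\]
The densities of $x_t+h\zeta$ and $\phi_j(t;X)$ differ by $t\operatorname{div}(\rho\,(f_j-f_j(x)))+o(t)$. This divergence has zero integral, is supported within distance $h$ of $x$, and is bounded in $L^1$ independently of $h$. Changing the first argument therefore costs at most $Ct\,\omega(h)+o(t)$, where $\omega$ is a modulus of continuity of $G$ in $x$. The second arguments differ by $t\,(O\,Df_j(x)-Df_j(X)\,O)v+o(t)$, where the matrix tends to $0$ with $h$. Since $G$ is uniformly Lipschitz in $v$ near $\Sph$, this proves \eqref{eq:smooth}.

{\em Step 3: finitely many Euclidean norms.}
For each $x$, the function $G(x,\cdot)$ is a uniform limit on $\Sph$ of convex combinations of functions $\ell\circ N$ with $N$ Euclidean. For $n=3$, this is \cite[Corollary~4.3 and Theorem~5.4]{KKYY}: every norm of $\R^3$ is a uniform limit on the sphere of finite products $\prod_iN_i^{\alpha_i}$ of Euclidean norms, with $\alpha_i>0$ and $\sum_i\alpha_i=1$. For $n=2$, a symmetric convex polygon is a sum of segments. So every norm is a limit of sums $\sum_i|\langle\theta_i,v\rangle|$, and each term is a limit of Euclidean norms. The case $n=1$ is trivial.

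By a partition of unity, $G$ is thus a uniform limit, for $x$ near $S$ and $v\in\Sph$, of finite sums
\begin{equation}\label{eq:form}
G'(x,v)=\sum_iw_i(x)\,\ell(N_i(v))
\end{equation}
with smooth weights of sum $1$. A small perturbation makes the weights positive. For fixed $h$, the operator $R_h$ turns this convergence into $C^1$ convergence on $S\times\Sph$. Moreover,
\[
R_hG'(x,v)=\sum_i\E\,w_i(x+h\zeta)\;\E\,\ell(N_i(Ov)),
\]
and the last expectation is a $C^1$ limit of Riemann sums. Hence $R_hG$ is a $C^1$ limit of functions of the form \eqref{eq:form}. For $n\leq2$, we have $R_hG\geq1$ on $S\times\Sph$, so \eqref{eq:smooth} yields a $1$-mixture of rate $\gamma$.

For $n=3$, we obtain $G'$ of the form \eqref{eq:form} with $\D_jG'<\gamma$ on $S\times\Sph$. Put $W_p=\sum_iw_iN_i^p$. As $p\to0$, the function $(W_p-1)/p$ tends to $G'$ in $C^1$ near $S\times\Sph$. So $\D_jW_p/(pW_p)$, which is homogeneous of degree $0$ in $v$, tends uniformly to $\D_jG'$. Thus $W_p$ has rate $\gamma$ for small $p$.
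\end{proof}

\subsection{From mixtures to lifts}

The results of this subsection hold in every dimension. A mixture controls pairs of nearby points, and the next lemma takes care of the other pairs.

\begin{lemma}\label{lem:far}
Assume (H0) and $\Lambda<0$, and let $r>0$. There is a smooth map $\Theta$ from $\R^n$ to some $\R^m$ such that $\psi_1(x,y)=\|\Theta(x)-\Theta(y)\|^2$ satisfies $\D_j\psi_1\leq-1$ for all $j\in U$ on the set $E=\{(x,y)\in S^2:\|x-y\|\geq r\}$.
\end{lemma}

\begin{proof}
Take $\Lambda<\gamma_0<\gamma_1<0$ and $t_0$ as in Step~1 above, and put
\[
d(x,y)=\sup_{\sigma,\ 0\leq t\leq t_0}e^{-\gamma_1t}\|\phi_\sigma(t;x)-\phi_\sigma(t;y)\|.
\]
This function is Lipschitz. The argument for \eqref{eq:F} shows that $\D_jd\leq\gamma_1d\leq\gamma_1r/2$ almost everywhere near $E$. Since $\nabla d$ is bounded and $f_j$ is continuous, mollification preserves this bound up to an arbitrarily small error. We then approximate in $C^1$ by a polynomial, symmetrize and rescale. This gives a symmetric polynomial $P(x,y)$ with $\D_jP\leq-1$ on $E$.

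Choose finitely many smooth functions $\chi_k$, with supports of diameter less than $r$, such that $\sum_k\chi_k^2=1$ near $S$. Let $b(x)$ be the vector of all products $x^\alpha\chi_k(x)^2$ with $|\alpha|\leq\deg P$. Near $S^2$, we can write $P(x,y)=b(x)^\top Qb(y)$ with $Q$ symmetric. Take $\kappa$ so large that $\Gamma=\kappa I-Q/2$ is positive definite, then $L>\sup b^\top\Gamma b$, and set
\[
\Theta(x)=\Big(\Gamma^{1/2}b(x),\ \big(L-b(x)^\top\Gamma b(x)\big)^{1/2}\,(\chi_k(x))_k\Big).
\]
We have $\|\Theta\|^2=L$ near $S$. For $(x,y)$ near $E$, no $\chi_k$ is nonzero at both points, so $\langle\Theta(x),\Theta(y)\rangle=-P(x,y)/2$. Hence $\psi_1=2L+P$ near $E$.
\end{proof}

\begin{proposition}\label{prop:glue}
Assume (H0). Suppose that there is a $p$-mixture of rate $\gamma_1$, and let $\gamma>\max(\gamma_1,\Lambda)$. Then there is a snowflake lift, of some exponent $\beta$, with OSL constant $\beta\gamma$. If $\gamma<0$, there is also a snowflake lift of exponent $p/2$ with a negative OSL constant.
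\end{proposition}

\begin{proof}
Distinct trajectories of a mode never meet. So a Hilbertian function $\psi\asymp\|x-y\|^{2\beta}$ on $S^2$, with $\D_j\psi\leq2\lambda\psi$ off the diagonal, defines a snowflake of exponent $\beta$ with OSL constant $\lambda$. Decreasing $\gamma$ if necessary, we suppose $\gamma\neq0$, and we fix $\gamma_2\in(\gamma_1,\gamma)$.

{\em Step 1: nearby points.}
Let $W=\sum_iw_iN_i^p$ be the mixture. Put $a_i=\sqrt{w_i}$, $v=y-x$ and
\begin{align*}
\psi_0(x,y)&=1-\sum_ia_i(x)a_i(y)e^{-N_i(v)^p}\\
&=\frac12\sum_i(a_i(x)-a_i(y))^2+\sum_ia_i(x)a_i(y)\big(1-e^{-N_i(v)^p}\big).
\end{align*}
The first line shows that $\psi_0$ is Hilbertian, and the second that it is positive off the diagonal. In the second line, the first sum and its derivative $\D_j$ are $O(\|v\|^2)$. For the other sum, we use $f_j(y)-f_j(x)=Df_j(x)v+o(\|v\|)$ and $\nabla(N_i^p)(v)=O(\|v\|^{p-1})$. We obtain, uniformly as $v\to0$,
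\[
\psi_0(x,y)=W(x,v)+o(\|v\|^p),\qquad \D_j\psi_0(x,y)=\D_jW(x,v)+o(\|v\|^p).
\]
Hence, on $S^2$, we have $\psi_0\asymp\|x-y\|^p$ and $|\D_j\psi_0|\leq C\psi_0$, and there is $\delta>0$ such that
\begin{equation}\label{eq:near}
\D_j\psi_0\leq p\gamma_2\psi_0\qquad\text{when }0<\psi_0\leq2\delta .
\end{equation}

If $\gamma>0$, take $\psi=1-e^{-T\psi_0}$. Where $\psi_0\leq2\delta$, we have $\D_j\psi\leq p\gamma\,T\psi_0e^{-T\psi_0}\leq p\gamma\psi$. Elsewhere, $\D_j\psi\leq CTe^{-2T\delta}\leq p\gamma\psi$ for large $T$. This settles the case $\gamma>0$, and we now suppose $\gamma<0$.

{\em Step 2: gluing.}
Choose $r>0$ such that $\psi_0\geq\delta$ implies $\|x-y\|\geq r$, and take $\psi_1$ from Lemma~\ref{lem:far}. Since $\Theta$ and $D\Theta\,f_j$ are Lipschitz on $S$, we have $\psi_1+|\D_j\psi_1|\leq C\|x-y\|^2\leq C\psi_0$. Consider the Hilbertian function
\[
\psi=1-e^{-T\psi_0}+e^{-3T\delta/2}\,\psi_1 .
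\]
By \eqref{eq:near} and Lemma~\ref{lem:far}, with $C$ independent of $T$,
\[
\D_j\psi\leq
\begin{cases}
-\big(p|\gamma_2|Te^{-T\delta}-Ce^{-3T\delta/2}\big)\psi_0 & \text{if }0<\psi_0\leq\delta,\\
-e^{-3T\delta/2} & \text{if }\delta\leq\psi_0\leq2\delta,\\
CTe^{-2T\delta}-e^{-3T\delta/2} & \text{if }\psi_0\geq2\delta .
\end{cases}
\]
Fix $T$ so large that the three bounds are negative. Then $\psi\asymp\|x-y\|^p$, and $\D_j\psi\leq-c_0\psi$ for some $c_0>0$. This gives the lift of exponent $p/2$.

{\em Step 3: the rate.}
Near the diagonal, $\psi=T\psi_0+o(\psi_0)$ and $\D_j\psi=T\D_j\psi_0+o(\psi_0)$. So there is $r_1>0$ such that $\D_j\psi\leq p\gamma\psi$ for $0<\|x-y\|\leq r_1$. Choose $s\in(0,1)$ with $sp|\gamma|\leq c_0/2$, then $\eta>0$ with $\eta\psi^s\leq\psi$ for $\|x-y\|\geq r_1$. The function $\psi'=\psi+\eta\psi^s$ is Hilbertian, and $\psi'\asymp\|x-y\|^{sp}$. For $\|x-y\|\leq r_1$, we have
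\[
\D_j\psi'\leq p\gamma\psi+\eta sp\gamma\psi^s\leq sp\gamma\psi'.
\]
Otherwise, $\D_j\psi'\leq-c_0\psi\leq-c_0\psi'/2\leq sp\gamma\psi'$. This gives the result with $\beta=sp/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:pos}]
Apply Proposition~\ref{prop:mix} with a rate $\gamma_1\in(\Lambda,\gamma)$, and then Proposition~\ref{prop:glue}. For item~2, take $\gamma<0$ and $p=1$.
\end{proof}

\section{Sampled switched systems without contracting lift}\label{sec:neg}

\subsection{A network of $n$ rooms}

Let $x_1,\dots,x_n$ be the temperatures of $n\geq2$ rooms, and let $x_0=0$ be the outside temperature. Every room loses heat at a rate $\eps>0$. In each mode, a fan blows air from $k$ into $i$, and the rooms are heated or cooled at integer levels $u$:
\begin{equation}\label{eq:rooms}
\dot x=-\eps x+B_{ik}x+u,\qquad B_{ik}x=(x_k-x_i)\,e_i .
\end{equation}
The modes are the triples $(i,k,u)$ with $1\leq i\leq n$, $0\leq k\leq n$, $k\neq i$, $u\in\Z^n$ and $\|u\|_\infty\leq8n^2$.

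The map $e^{tB_{ik}}$ replaces $x_i$ by $e^{-t}x_i+(1-e^{-t})x_k$ and leaves the other coordinates unchanged. Hence every mode contracts the maximum norm by the factor $e^{-\eps t}$. The cube $S=[-8n^2/\eps,8n^2/\eps]^n$ is invariant, (H0) holds, and $\Lambda\leq-\eps$.

\begin{theorem}\label{th:neg}
For every $n\geq4$, there is $\eps_0>0$ such that, for all $\eps,\tau\in(0,\eps_0]$, system \eqref{eq:rooms} has the following properties.
\begin{enumerate}
\item No lift has OSL constant $0$ at period $\tau$.
\item For every $\beta$, no snowflake lift of exponent $\beta$ has OSL constant $\beta\eps_0$ at period $\tau$.
\end{enumerate}
For $n\in\{2,3\}$ and $(3-n)/2<\beta\leq1$, there is $\eps_0>0$ such that, for all $\eps,\tau\in(0,\eps_0]$:
\begin{enumerate}
\item[3.] No $\beta$-H\"older lift has OSL constant $0$ at period $\tau$.
\end{enumerate}
\end{theorem}

Item~2 says that every rate certified by a snowflake exceeds $\eps_0$, although the true rate is negative. For the proof, we first average a lift over the state, which eliminates the inputs $u$. We then extract a homogeneous function which does not increase under the linear parts, and we show that no such function exists.

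\subsection{Averaging over the state}

Suppose $\eps\leq1$ and $\tau\leq1/6$. Over one period, mode $(i,k,u)$ acts as $x\mapsto Ax+M_Au$, where $A=e^{\tau B}$, $M_A=\int_0^\tau e^{sB}ds$ and $B=B_{ik}-\eps I$. Let $\mathcal A$ be the set of these $n^2$ matrices $A$. From $\|B\|_\infty\leq3$ and $\|e^{sB}\|_\infty\leq1$, we get $\|M_A-\tau I\|_\infty\leq\tau/4$, and
\begin{equation}\label{eq:norms}
\|A\|_\infty\leq1,\qquad\|A^{-1}\|_\infty\leq2,\qquad\|M_A\|_\infty\leq\tau,\qquad\|M_A^{-1}\|_\infty\leq2/\tau .
\end{equation}
Let us call {\em test vector} a random vector of $\R^n$ with a smooth compactly supported density.

\begin{lemma}\label{lem:stat}
There is a test vector $Z$, with $\|Z\|_\infty\leq2n^2\tau$, which has the following property. For every $A\in\mathcal A$, there is a random $u\in\Z^n$, with $\|u\|_\infty\leq8n^2$, such that $AZ+M_Au$ has the same law as $Z$.
\end{lemma}

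\begin{proof}
Take independent vectors $Y$, $Y_A$, $Y'_A$ in $[-\frac12,\frac12]^n$, where $Y$ is a test vector and the others are uniform. Put
\[
Z=\tau Y+\sum_{A\in\mathcal A}\big(M_AY_A+A^{-1}M_AY'_A\big).
\]
This is a test vector, and $\|Z\|_\infty\leq2n^2\tau$ by \eqref{eq:norms}. Both $Z$ and $AZ$ are uniformly distributed modulo the lattice $M_A\Z^n$, since each has an independent summand with this property. Given $Z$, draw $Z'$ from the law of $Z$ conditioned on the class of $AZ$ modulo this lattice. Then $Z'$ has the law of $Z$, and $Z'=AZ+M_Au$ with $u\in\Z^n$. Finally, $\|u\|_\infty\leq(2/\tau)\cdot4n^2\tau=8n^2$.
\end{proof}

Let $\chi^2$ be the density of $Z$, with $\chi\geq0$. The function $\chi$ is Lipschitz, as is the square root of any nonnegative function with bounded second derivatives. Given a lift $\Psi$ and $T>0$, let
\[
K_T(x,y)=e^{-T\|\Psi(x)-\Psi(y)\|^2},\qquad P_T(v)=\int\chi(x)\chi(x+v)K_T(x,x+v)\,dx .
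\]
Writing $K_T(x,y)=\langle\Phi(x),\Phi(y)\rangle$, we see that $P_T$ is the autocorrelation of the square integrable map $\chi\Phi$. By Bochner's theorem, $P_T(v)=\int\cos\langle\xi,v\rangle\,d\nu_T(\xi)$ for a probability measure $\nu_T$. Since $P_T$ has compact support, $\nu_T$ has no atom at $0$.

\begin{lemma}\label{lem:P}
Let $\Psi$ have OSL constant $\lambda\geq0$ at period $\tau$. Then, for all $A\in\mathcal A$ and $v\in\R^n$,
\begin{equation}\label{eq:P}
1-P_T(Av)\leq e^{2\lambda\tau}\big(1-P_T(v)\big)+C\min(\|v\|^2,1),
\end{equation}
with $C$ independent of $T$. Moreover, for fixed $T$ and small $v$, we have $1-P_T(v)=O(\|v\|^{2\beta})$ if $\Psi$ is $\beta$-H\"older, and $1-P_T(v)\asymp\|v\|^{2\beta}$ if $\Psi$ is a snowflake of exponent $\beta$.
\end{lemma}

\begin{proof}
As $0\leq P_T\leq1$, it suffices to consider $\|v\|_\infty\leq n^2\tau$. Put
\[
\bar K(v)=\tfrac12\,\E\big[K_T(Z,Z+v)+K_T(Z,Z-v)\big]=\int\frac{\chi(x)^2+\chi(x+v)^2}{2}\,K_T(x,x+v)\,dx .
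\]
Then
\begin{equation}\label{eq:diff}
0\leq\bar K(v)-P_T(v)\leq\frac12\int(\chi(x+v)-\chi(x))^2dx\leq C\|v\|^2 .
\end{equation}
This gives the last two assertions. The random mode of Lemma~\ref{lem:stat} sends the pair $(Z,Z\pm v)$ to $(Z',Z'\pm Av)$, where $Z'$ has the law of $Z$. Since $1-e^{-as}\leq a(1-e^{-s})$ for $a\geq1$ and $s\geq0$, we get $1-\bar K(Av)\leq e^{2\lambda\tau}(1-\bar K(v))$. Together with \eqref{eq:diff}, this proves \eqref{eq:P}.
\end{proof}

\subsection{From lifts to homogeneous functions}

Let $\ell_p(s)=|s|^p$ for $p>0$, and $\ell_0(s)=\log|s|$. For a probability measure $\mu$ on $\Sph$, put
\[
V_{p,\mu}(v)=\int\ell_p(\langle\theta,v\rangle)\,d\mu(\theta).
\]
For $p=0$, this function may take the value $-\infty$, but it is locally integrable. We shall use the formula
\begin{equation}\label{eq:mellin}
\int_0^\infty(1-\cos ts)\,t^{-1-q}\,dt=c_q|s|^q\qquad(0<q<2),
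\end{equation}
where $c_q$ is positive and continuous in $q$.

\begin{proposition}\label{prop:mu}
Consider system \eqref{eq:rooms} with $\eps\leq1$ and $\tau\leq1/6$, and a lift $\Psi$.
\begin{enumerate}
\item Suppose that $\Psi$ has OSL constant $0$ at period $\tau$. Let $p=0$, or let $0<p<2\beta$ if $\Psi$ is $\beta$-H\"older. Then there is $\mu$ such that $\E V_{p,\mu}(AY)\leq\E V_{p,\mu}(Y)$ for all $A\in\mathcal A$ and all test vectors $Y$.
\item Suppose that $\Psi$ is a snowflake of exponent $p/2\leq1/2$, with OSL constant $p\gamma/2\geq0$ at period $\tau$. Then there is $\mu$ such that $V_{p,\mu}(Av)\leq e^{p\gamma\tau}V_{p,\mu}(v)$ for all $A\in\mathcal A$ and $v\in\R^n$.
\end{enumerate}
\end{proposition}

\begin{proof}
{\em Item 1.} The moment $J_T=\int\|\xi\|^pd\nu_T$ is finite. This is clear for $p=0$, and follows from \eqref{eq:mellin} and Lemma~\ref{lem:P} for $p>0$. Since $\Psi$ is injective, $P_T(v)\to0$ as $T\to\infty$ for every $v\neq0$. Integrating against a Gaussian density gives $\int e^{-\|\xi\|^2/2}d\nu_T\to0$, so $\nu_T$ gives vanishing mass to every bounded set. Therefore $\liminf J_T\geq1$, and the probability measures $\|\xi\|^p\nu_T/J_T$ also give vanishing mass to bounded sets. Let $\mu$ be a weak limit, along a sequence $T\to\infty$, of their images under $\xi\mapsto\xi/\|\xi\|$.

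Given $A$ and $Y$, put
\[
\kappa(\xi)=\E\big[\cos\langle\xi,Y\rangle-\cos\langle\xi,AY\rangle\big],\qquad I(R,\theta)=\int_0^R\kappa(t\theta)\,t^{-1-p}\,dt .
\]
We have $|\kappa(\xi)|\leq C\min(\|\xi\|^2,\|\xi\|^{-1})$. So $I$ is bounded, and $I(R,\cdot)$ converges uniformly on $\Sph$ to a continuous function $I(\infty,\cdot)$. Applying \eqref{eq:P} to $v=tY$ gives $\int\kappa(t\xi)\,d\nu_T(\xi)\leq Ct^2$. We integrate against $t^{-1-p}dt$ over $(0,r)$. Since $J_T$ is finite, Fubini's theorem gives
\[
\int\|\xi\|^p\,I\big(r\|\xi\|,\xi/\|\xi\|\big)\,d\nu_T(\xi)\leq Cr^{2-p},
\]
with $C$ independent of $T$ and $r$. Divide by $J_T$, let $T\to\infty$, and then let $r\to0$. We obtain $\int I(\infty,\theta)\,d\mu(\theta)\leq0$.

It remains to observe that $I(\infty,\theta)=c_p\,\E[\ell_p(\langle\theta,AY\rangle)-\ell_p(\langle\theta,Y\rangle)]$, with $c_0=1$. For $p>0$, this is \eqref{eq:mellin}. For $p=0$, take expectations and let $\eta\to0$ in
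\[
\int_0^\infty e^{-\eta t}(\cos ta-\cos tb)\,\frac{dt}{t}=\frac12\log\frac{\eta^2+b^2}{\eta^2+a^2}.
\]

{\em Item 2.} Take $T=1$ and $p/2\leq q<p$. By \eqref{eq:mellin} and Lemma~\ref{lem:P}, the moment $J(q)=\int\|\xi\|^qd\nu_1$ is finite and tends to infinity as $q\to p$. Apply \eqref{eq:P} to $tv$, and integrate against $t^{-1-q}dt$ over $(0,\infty)$. This gives
\[
\int\big(|\langle\xi,Av\rangle|^q-e^{p\gamma\tau}|\langle\xi,v\rangle|^q\big)\,d\nu_1(\xi)\leq C,
\]
with $C$ independent of $q$. Divide by $J(q)$, and take for $\mu$ a weak limit, as $q\to p$, of the images of $\|\xi\|^q\nu_1/J(q)$ on the sphere.
\end{proof}

The next lemma is the only step of the proof which depends on the dimension.

\begin{lemma}\label{lem:rigid}
Let $n\geq2$, $0\leq p<2$ and $p>3-n$. There is no probability measure $\mu$ on $\Sph$ such that $V=V_{p,\mu}$ satisfies
\begin{equation}\label{eq:mono}
\E V(e^{tB_{ik}}Y)\leq\E V(Y)\qquad\text{for all }i,k,\text{ all }t\geq0\text{ and all test vectors }Y.
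\end{equation}
\end{lemma}

\begin{proof}
Suppose that $\mu$ exists. For any test vector $Y$, we have $\E V(v+\delta Y)\to V(v)$ as $\delta\to0$. This is clear for $p>0$. For $p=0$, the variables $\langle\theta,Y\rangle$ have uniformly bounded densities and supports. Hence $\E\log|a+\delta\langle\theta,Y\rangle|$ is at least $\log|a|-C$, is locally bounded above, and tends to $\log|a|$. We conclude by dominated convergence if $V(v)$ is finite, and by Fatou's lemma otherwise. Thus \eqref{eq:mono} implies $V(e^{tB_{ik}}v)\leq V(v)$ for {\em every} $v$.

Write $v=(y,s)$ with $y\in\R^{n-1}$. Consider the open interval between the smallest and the largest of the numbers $0,y_1,\dots,y_{n-1}$. The flows $e^{tB_{nk}}$ fix $y$ and can move $s$ from any point of this interval to any other. So $V(y,\cdot)$ is constant there. The mean $\bar y=(y_1+\dots+y_{n-1})/n$ is at distance at least $\|y\|_\infty/n$ from both ends. Therefore the function
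\[
\Delta(y,s)=V(y,\bar y+2s)-V(y,\bar y+s),
\]
which is defined almost everywhere, vanishes for $\|y\|_\infty>2n|s|$. It is also even, locally integrable and homogeneous of degree $p$. By scaling, $\int|\Delta(y,s)|\,dy\leq C|s|^{n-1+p}$. If $(y,g)$ is a standard Gaussian vector of $\R^{n-1}\times\R$, it follows that
\begin{equation}\label{eq:upper}
\E\,\Delta(y,\delta g)\leq C\delta^{\,n-1+p}.
\end{equation}

On the other hand, $\langle\theta,(y,\bar y+\delta g)\rangle$ is a centered Gaussian variable. Its variance is positive and has the form $a(\theta)+\delta^2\theta_n^2$, with $0\leq a(\theta)\leq4$. The function $H(z)=\E\,\ell_p(\sqrt z\,g)$ is a positive multiple of $z^{p/2}$ if $p>0$, and is $\frac12\log z$ plus a constant if $p=0$. So $H'\geq c$ on $(0,8]$, and for $\delta\leq1$,
\[
\E\,\Delta(y,\delta g)=\int\big[H(a(\theta)+4\delta^2\theta_n^2)-H(a(\theta)+\delta^2\theta_n^2)\big]\,d\mu(\theta)\geq3c\,\delta^2\int\theta_n^2\,d\mu(\theta).
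\]
Since $n-1+p>2$, comparison with \eqref{eq:upper} as $\delta\to0$ gives $\int\theta_n^2d\mu=0$. The same argument applies to every coordinate, which is impossible for a probability measure on the sphere.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:neg}]
For a test vector $Y$, put $h_p(\xi)=\E\,\ell_p(\langle\xi,Y\rangle)$, so that $\E V_{p,\mu}(MY)=\int h_p(M^\top\theta)\,d\mu(\theta)$ for every invertible $M$. The densities of the variables $\langle\xi,Y\rangle$ are bounded, locally uniformly in $\xi\neq0$. Hence $h_p$ is continuous on $\R^n\setminus\{0\}$, and $(h_p-1)/p\to h_0$ locally uniformly there as $p\to0$.

For item~1, take $p=0$. For item~3, take $p\in(3-n,2\beta)$. If the item fails for every $\eps_0$, there is a sequence of pairs $(\eps,\tau)\to(0,0)$ to which item~1 of Proposition~\ref{prop:mu} applies. As $AY$ is again a test vector, its inequality can be iterated $\lfloor t/\tau\rfloor$ times, and $A^{\lfloor t/\tau\rfloor}\to e^{tB_{ik}}$. Any weak limit of the measures $\mu$ then satisfies \eqref{eq:mono}. This contradicts Lemma~\ref{lem:rigid}.

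If item~2 fails for every $\eps_0$, there is a sequence of positive triples $(\eps,\tau,\gamma)\to(0,0,0)$, each with a snowflake of some exponent $\beta$ and OSL constant $\beta\gamma$ at period $\tau$. Raising the lifted distance to a power in $(0,1)$ gives another snowflake, with a smaller exponent and the same $\gamma$. We may thus suppose that $p=2\beta\to0$. Item~2 of Proposition~\ref{prop:mu} gives
\[
\int h_p\big((A^{\lfloor t/\tau\rfloor})^\top\theta\big)\,d\mu(\theta)\leq e^{p\gamma t}\int h_p(\theta)\,d\mu(\theta).
\]
Subtract $1$, divide by $p$, and pass to a weak limit of the measures. We obtain \eqref{eq:mono} with exponent $0$, which again contradicts Lemma~\ref{lem:rigid}.
\end{proof}

\begin{remark}
In continuous time, two levels per heater suffice. If \eqref{eq:lift} holds for all $t\geq0$ for the modes with $u\in\{-8n^2,8n^2\}^n$, then it holds for all modes of \eqref{eq:rooms}, by fast switching and the continuity of $\Psi$. For $n=4$, this gives a stable system with $256$ modes, none of whose lifts has OSL constant~$0$.
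\end{remark}

\begin{remark}\label{rk:ifs}
The proof uses $\Psi$ only on the cube $Q_\tau=[-3n^2\tau,3n^2\tau]^n$. Given $y\in Q_\tau$, round $M_A^{-1}y$ to a nearest $u\in\Z^n$. By \eqref{eq:norms}, we have $\|u\|_\infty\leq8n^2$ and $y=Ax+M_Au$ with $\|x\|_\infty\leq\tau$. So $Q_\tau$ is covered by its images under the sampled maps, and it lies in their attractor. For small $\eps$ and $\tau$, we thus obtain an affine iterated function system in $\R^4$, contracting in the maximum norm, which is not topologically conjugate on its attractor to contractions of a Hilbert space.
\end{remark}

\section{Application to control synthesis}\label{sec:appl}

The lifts of Theorem~\ref{th:pos} serve all sampling periods at once, but they are infinite-dimensional. For a given period, finitely many coordinates are enough.

\begin{corollary}\label{cor:finite}
Assume (H0), $n\leq3$ and $\Lambda<0$, and let $\tau>0$. There are a snowflake lift $\Psi$ from $S$ to some $\R^m$, a number $q<1$, and $q$-Lipschitz maps $g_j$ of the Euclidean space $\R^m$, such that $\Psi(\phi_j(\tau;x))=g_j(\Psi(x))$ for all $j\in U$ and $x\in S$.
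\end{corollary}

\begin{proof}
Let $\Psi_0$ be a snowflake with OSL constant $\lambda<0$. Its image is a doubling subset of $\ell_2$. Choose $\eta\in(0,1/4)$ with $q=(1+\eta)e^{\lambda\tau/2}<1$. By \cite[Theorem~1.2]{GK}, every finite subset of $\Psi_0(S)$ admits a map $\Phi$ into $\R^m$ with
\[
\|a-b\|^{1/2}\leq\|\Phi(a)-\Phi(b)\|\leq(1+\eta)\|a-b\|^{1/2},
\]
where $m$ depends only on $\eta$ and the doubling constant. A diagonal argument on a countable dense subset gives such a map on all of $\Psi_0(S)$. Put $\Psi=\Phi\circ\Psi_0$. The sampled maps induce $q$-Lipschitz maps of $\Psi(S)$, which extend to $\R^m$ by Kirszbraun's theorem.
\end{proof}

Let $B_\Psi(x,\delta)=\{y\in S:\|\Psi(y)-\Psi(x)\|\leq\delta\}$ be the ball in these coordinates. Given a pattern $\pi=j_1\cdots j_k$, consider approximate points $\tilde x^0,\dots,\tilde x^k\in S$ with $\|\tilde x^{l}-\phi_{j_l}(\tau;\tilde x^{l-1})\|\leq\eta$. Euler's scheme with sub-sampling step $h$, followed by the choice of a nearest point of $S$, provides such points with $\eta=O(h)$.

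\begin{corollary}\label{cor:tube}
In the setting of Corollary~\ref{cor:finite}, for every $\delta>0$ there is $\eta>0$ such that, for every pattern and all approximate points as above,
\[
\phi_{j_l}\big(\tau;B_\Psi(\tilde x^{l-1},\delta)\big)\subseteq B_\Psi(\tilde x^{l},\delta)\qquad(1\leq l\leq k).
\]
For $n\geq4$ and $\eps,\tau\leq\eps_0$, no lift of system \eqref{eq:rooms} satisfies these inclusions for every $\delta>0$, even with $\eta=0$.
\end{corollary}

\begin{proof}
By the triangle inequality, the image lies in the ball of center $\tilde x^l$ and radius $q\delta+C\eta^\beta$, where $\beta$ is the exponent of $\Psi$. It suffices to take $C\eta^\beta\leq(1-q)\delta$. Conversely, the inclusions for $\eta=0$ and all $\delta$ say that the lift has OSL constant $0$ at period $\tau$, which Theorem~\ref{th:neg} excludes.
\end{proof}

For stable systems with $n\leq3$, the search for patterns of \cite{LVCF} can therefore be carried out, at the sampling instants, with balls of one fixed radius, whatever the length of the patterns.

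Sometimes the lift is explicit. For the DC-DC converter, in the notation of \cite{LVCF}, take the energy coordinates $(\sqrt{x_l}\,x_1,\sqrt{x_c}\,x_2)$. The off-diagonal entries of $A_2$ become opposite, and the symmetric parts of both modes become diagonal and negative. In any dimension, a system which contracts a weighted $\ell_1$ norm has a contracting lift of exponent $1/2$, because the $\ell_1$ distance is Hilbertian. Theorem~\ref{th:neg} shows that the maximum norm behaves differently.

\section{Final Remarks}\label{sec:fr}

Under (H0), we have shown that incremental exponential stability of a switched system can always be expressed by negative Euclidean OSL constants, in lifted coordinates, if and only if the dimension is at most three.

The positive results are existence results, and we have not bounded the cost of computing a lift. The constant $\eps_0$ comes from a compactness argument and is not explicit. The negative results concern one set of coordinates, used for all modes and at all scales. They do not exclude coordinates which depend on the pattern, nor contraction above a prescribed scale, which Lemma~\ref{lem:far} provides in every dimension. It would be interesting to know whether two modes suffice for a counterexample, and whether the mixtures of Proposition~\ref{prop:glue} can be computed efficiently when they exist.

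\begin{thebibliography}{99}

\bibitem{Angeli} D. Angeli (2002): A Lyapunov approach to incremental stability properties. {\em IEEE Trans. Automat. Control} 47(3).

\bibitem{BNS} T. Banakh, M. Nowak \& F. Strobin (2018): Embedding fractals in Banach, Hilbert or Euclidean spaces. arXiv:1806.08075.

\bibitem{DM} W. P. Dayawansa \& C. F. Martin (1999): A converse Lyapunov theorem for a class of dynamical systems which undergo switching. {\em IEEE Trans. Automat. Control} 44(4).

\bibitem{DF} T. Donchev \& E. Farkhi (1998): Stability and Euler approximation of one-sided Lipschitz differential inclusions. {\em SIAM J. Control Optim.} 36(2).

\bibitem{FS} F. Forni \& R. Sepulchre (2014): A differential Lyapunov framework for contraction analysis. {\em IEEE Trans. Automat. Control} 59(3).

\bibitem{GPT} A. Girard, G. Pola \& P. Tabuada (2010): Approximately bisimilar symbolic models for incrementally stable switched systems. {\em IEEE Trans. Automat. Control} 55(1). arXiv:0807.5022.

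\bibitem{GK} L.-A. Gottlieb \& R. Krauthgamer (2015): A nonlinear approach to dimension reduction. {\em Discrete Comput. Geom.} 54. arXiv:0907.5477.

\bibitem{GSW} L. Gr\"une, E. D. Sontag \& F. R. Wirth (1999): Asymptotic stability equals exponential stability, and ISS equals finite energy gain --- if you twist your eyes. {\em Systems Control Lett.} 38.

\bibitem{KKYY} N. J. Kalton, A. Koldobsky, V. Yaskin \& M. Yaskina (2007): The geometry of $L_0$. {\em Canad. J. Math.} 59. arXiv:math/0412371.

\bibitem{K98} A. Koldobsky (1998): Second derivative test for intersection bodies. {\em Adv. Math.} 136.

\bibitem{K11} A. Koldobsky (2011): Positive definite functions and stable random vectors. {\em Israel J. Math.} 185.

\bibitem{LVCF} A. Le Co\"ent, F. De Vuyst, L. Chamoin \& L. Fribourg (2017): Control synthesis of nonlinear sampled switched systems using Euler's method. {\em SNR 2017}, EPTCS. arXiv:1704.03102.

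\bibitem{LS} W. Lohmiller \& J.-J. E. Slotine (1998): On contraction analysis for non-linear systems. {\em Automatica} 34(6).

\bibitem{MBC} P. Mason, U. Boscain \& Y. Chitour (2006): Common polynomial Lyapunov functions for linear switched systems. {\em SIAM J. Control Optim.} 45(1).

\bibitem{OT} A. Olshevsky \& J. N. Tsitsiklis (2008): On the nonexistence of quadratic Lyapunov functions for consensus algorithms. {\em IEEE Trans. Automat. Control} 53(11).

\bibitem{PJ} P. A. Parrilo \& A. Jadbabaie (2008): Approximation of the joint spectral radius using sum of squares. {\em Linear Algebra Appl.} 428.

\bibitem{Sch} I. J. Schoenberg (1938): Metric spaces and positive definite functions. {\em Trans. Amer. Math. Soc.} 44.

\bibitem{YM} B. Yi \& I. R. Manchester (2024): On the equivalence of contraction and Koopman approaches for nonlinear stability and control. {\em IEEE Trans. Automat. Control} 69.

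\end{thebibliography}

\end{document}
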